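\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Convergence of Variance Reduced Local SGD\\ from a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local SGD saves communication in distributed training, but it slows down when the workers hold different data. Variance Reduced Local SGD (VRL-SGD), due to Liang et al.\ (2019), removes this effect. On smooth non-convex problems with $N$ workers and $T$ iterations, it has a \emph{linear iteration speedup} with $O(T^{1/2}N^{3/2})$ communications, with no uniform bound on the differences among workers. We give a short, self-contained proof of the convergence theorem behind this result. The proof follows one number per communication period, the largest distance between a local iterate and an average iterate. One recursion for this number and the usual descent inequality give the theorem under its original hypotheses, with all four constants reduced.
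\end{abstract}

\section{Introduction}
Communication often limits the speed of distributed stochastic gradient descent (SGD). In Local SGD \citep{stich}, the workers therefore take $k$ steps on their own before averaging their models. In the \emph{non-identical case}, where their data distributions differ, these steps pull the models apart. VRL-SGD \citep{liang} counters this with a correction built from the previous period. Its main theorem bounds the gradient along the trajectory, and the differences among workers enter the bound only through the first period.

The original proof is long. Two lemmas bound accumulated local gradients. A third bounds the consensus error in terms of the movement of the average model. That movement is then estimated separately and absorbed through a triple sum. Analyses of related methods also keep several error quantities and then have to combine them.

We show that one quantity is enough. Define the \emph{width} of a period as the largest root-mean-square distance between the local models at one time and the average model at \emph{any} time of that period, both synchronizations included. Consecutive periods share a synchronized model, so their iterates are within the sum of the two widths of each other. By smoothness, this bounds the error of the correction, which in turn bounds the width.

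The paper makes two contributions.
\begin{itemize}
\item We prove Theorem~5.1 of \citet{liang} from a single lemma. There is no Lyapunov function, and there are no separate recursions for the consensus error, the average model or the correction.
\item The proof covers the whole original range of learning rates and every $T\ge1$. It lowers the constants $(3,\frac32,56,12)$ to $(2,1,18,9)$.
\end{itemize}

\section{Related Work}
The algorithm, the theorem and the identities of Section~\ref{sec:alg} are due to \citet{liang}. Our descent step is the standard one for the average model, used there and by \citet{yu}.

SCAFFOLD \citep{scaffold} performs the same update as VRL-SGD when all workers participate, the server step size is one, and the control variates start at zero and follow its Option~II. Its analysis bounds the client drift, measured from the start of a round, and the lag of the control variates in separate lemmas. FedGATE \citep{fedgate} adds a server step size to VRL-SGD. Local Exact-Diffusion \citep{led} extends VRL-SGD to networks, and Theorem~1 of that paper is the closest later result we know. It has four terms of the same form as ours, with unspecified constants and a sufficiently small step size. \citet{kgt} and \citet{stgt} analyze gradient tracking with local steps on networks. These works cover settings that we do not treat. Table~\ref{tab} compares the error quantities used in some of the proofs.

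Other analyses concern modified algorithms, with momentum \citep{cheng} or with control variates computed from fresh minibatches under Hessian similarity \citep{tovmasyan}. The latter work controls a stale correction by the movement of the server over two rounds, which is close in spirit to our use of two widths. Taking the largest displacement over a time window is also a familiar device in stochastic approximation; see, e.g., \citet{qiu}. The width is a variant of these notions and of client drift. What we add is a definition for which the whole analysis closes in one inequality.

\begin{table}[ht]
\centering\small
\caption{Error quantities that are estimated in the course of each analysis.}\label{tab}
\begin{tabular}{lll}
\toprule
Reference & Setting & Quantities\\
\midrule
\citet{liang} & VRL-SGD & consensus error, movement of the average\\
\citet{scaffold} & sampled workers & client drift, control lag, server update\\
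\citet{stgt} & networks & client divergence, consensus error, tracking error\\
This paper & VRL-SGD & width\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
\subsection{Problem definition}
Worker $i\in\{1,\dots,N\}$ draws samples from its own distribution $\mathcal D_i$. The common goal is to minimize
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d,
\]
whose optimal value $f^*$ is finite.

\subsection{Notations}
\begin{itemize}
\item We collect the workers' vectors in a tuple $z=(z_1,\dots,z_N)$. A single vector $y\in\mathbb R^d$ is identified with $(y,\dots,y)$.
\item $\hat z=\frac1N\sum_i z_i$ is the average of $z$, and $Pz=z-\hat z$ is its centered part.
\item $\|\cdot\|$ is the Euclidean norm. For a random tuple, $|z|=\big(\frac1N\sum_i\E\|z_i\|^2\big)^{1/2}$. This is a Hilbert space norm in which $\hat z$ and $Pz$ are orthogonal, so
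\begin{equation}\label{eq:proj}
|a\hat z+bPz|\le|z|\qquad\text{for all }a,b\in[-1,1].
\end{equation}
\item $G(z)=(\nabla f_1(z_1),\dots,\nabla f_N(z_N))$ is the tuple of exact gradients.
\item $x^t$ is the tuple of local models at iteration $t$, taken \emph{after} averaging when $k$ divides $t$.
\item $g_i^t=\nabla f_i(x_i^t,\xi_i^t)$ is the stochastic gradient, $\varepsilon^t=g^t-G(x^t)$ is the noise, and $m^t=\frac1N\sum_i\nabla f_i(x_i^t)$.
\end{itemize}

\subsection{Assumptions}
We use the hypotheses of \citet{liang}, writing out the unbiasedness that is implicit there.
\begin{Assumption}\label{as}\leavevmode
\begin{itemize}
\item[(1)] Every $\nabla f_i$ is $L$-Lipschitz.
\item[(2)] For all $i$ and $x$, and $\xi\sim\mathcal D_i$, we have $\E\nabla f_i(x,\xi)=\nabla f_i(x)$ and $\E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\item[(3)] The samples $\xi_i^t\sim\mathcal D_i$ are independent over $i$ and $t$.
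\end{itemize}
\end{Assumption}
Thus $\varepsilon^t$ has mean zero given the samples drawn before iteration $t$, and
\begin{equation}\label{eq:basic}
|G(z)-G(z')|\le L|z-z'|,\qquad |\varepsilon^t|\le\sigma,\qquad |\hat\varepsilon^t|^2\le\sigma^2/N.
\end{equation}

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg} restates VRL-SGD in this notation, with the correction $\Delta^r$ indexed by the period.

\begin{algorithm}[ht]
\caption{VRL-SGD \citep{liang}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a common starting point $x^0=\hat x^0$, $\Delta^0=0$, learning rate $\gamma>0$, period $k\ge1$.
\For{$r=0,1,2,\dots$}
\For{$t=rk,\dots,(r+1)k-1$}
\State $x^{t+1}\gets x^t-\gamma(g^t-\Delta^r)$
\EndFor
\State $y\gets x^{(r+1)k}$
\State $\Delta^{r+1}\gets\Delta^r+(\hat y-y)/(k\gamma)$ and $x^{(r+1)k}\gets\hat y$
\EndFor
\end{algorithmic}
\end{algorithm}

Each increment of the correction has average zero, and so does $\Delta^r$. Also $Px^{rk}=0$. Hence
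\begin{equation}\label{eq:x}
\hat x^{t+1}=\hat x^t-\gamma\hat g^t,\qquad
Px^t=-\gamma\sum_{\tau=rk}^{t-1}(Pg^\tau-\Delta^r)\qquad\text{for }rk\le t<(r+1)k.
\end{equation}
The second expression, with the sum over the full period, equals $Py$. In the update $\Delta^{r+1}=\Delta^r-Py/(k\gamma)$ the old correction therefore cancels:
\begin{equation}\label{eq:delta}
\Delta^{r+1}=\frac1k\sum_{u=rk}^{(r+1)k-1}Pg^u.
\end{equation}
After the first period, then, the workers are driven apart only by differences between each worker's present and recent gradients. Smoothness controls these differences however unlike the $f_i$ are.

\section{Theoretical Analysis}
As in \citet{liang}, the differences among workers in the first period are measured by
\[
C=\frac1N\sum_{t=0}^{k-1}\sum_{i=1}^N\Big\|\sum_{\tau=0}^{t-1}\big(\nabla f_i(\hat x^\tau)-\nabla f(\hat x^\tau)\big)\Big\|^2.
\]
We also write $\zeta_0^2=\frac1N\sum_i\|\nabla f_i(\hat x^0)-\nabla f(\hat x^0)\|^2$.

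\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and let $\gamma\le\frac1{2L}$ and $72k^2\gamma^2L^2\le1$. For every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x^t)\|^2
\le\frac{2(f(\hat x^0)-f^*)}{T\gamma}+\frac{\gamma L\sigma^2}{N}+18k\gamma^2\sigma^2L^2+\frac{9\gamma^2L^2\,\E C}{T}.
\]
The bound also holds with $k^3\zeta_0^2/3$ in place of $\E C$.
\end{theorem}

Appendices~\ref{app:lemma} and~\ref{app:thm} contain the proof. Theorem~5.1 of \citet{liang} is this inequality with the larger constants $3,\frac32,56,12$. Their choice of learning rate gives the next statement, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold with $\sigma>0$. If $\gamma=\frac{\sqrt N}{\sigma\sqrt T}$ and $T\ge72N^3L^2k^2/\sigma^2$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x^t)\|^2
\le\frac{2\sigma(f(\hat x^0)-f^*+2L)}{\sqrt{NT}}+\min\Big\{\frac{9NL^2\,\E C}{\sigma^2T^2},\ \frac{k\zeta_0^2}{24T}\Big\}.
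\]
\end{corollary}

\begin{remark}
\textbf{Communication Complexity.} Corollary~\ref{cor} allows $k$ of order $T^{1/2}/N^{3/2}$. The rate is then $O(1/\sqrt{NT})$ with $O(T^{1/2}N^{3/2})$ communications.
\end{remark}

\begin{remark}
\textbf{The Quantity $C$.} Since $C$ depends on the iterates, it is random when the gradients are noisy. The original statement prints $C$ for $\E C$: the expectation is present in the proof of Lemma~2 there and is omitted afterwards. The form with $\zeta_0$ does not depend on the trajectory. A term of that kind also appears in \citet{led}.
\end{remark}

\begin{remark}
\textbf{Noise and Later Gradients.} The original estimate of the term called $T_6$ treats accumulated noise and accumulated gradients as orthogonal. They need not be, because later iterates depend on earlier noise. We separate the two by the triangle inequality, so Theorem~\ref{thm} also confirms that the original constants are valid.
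\end{remark}

\section{Conclusion \& Future Work}
The convergence theorem for VRL-SGD follows from one recursion for the width of a period. The argument uses two features of the algorithm: the correction depends only on the previous period, and consecutive periods share an exactly synchronized model. We have not addressed whether an equally short proof exists with sampled workers or inexact averaging.

\appendix
\section{Proof of the Width Recursion}\label{app:lemma}
Split $\{0,\dots,T-1\}$ into the nonempty periods $I_r=\{t<T: rk\le t<(r+1)k\}$, $r\ge0$. Their sizes $n_r$ satisfy $k\ge n_0\ge n_1\ge\cdots$. The \emph{width} of period $r$ is
\[
\rho_r=\max\big\{|x^t-\hat x^s| \;:\; rk\le s,t\le(r+1)k,\ \ s,t<T\big\}.
\]
It is finite, since \eqref{eq:basic} and induction show that all iterates are square integrable. Put $I_{-1}=\emptyset$ and $\rho_{-1}=0$. For the first period, which has no correction, let
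\[
\zeta=\min_{1\le j<n_0}\Big|\frac1j\sum_{u=0}^{j-1}PG(\hat x^u)\Big|\qquad(\zeta=0\text{ if }n_0=1).
\]

\begin{lemma}\label{lem}
Let $h_0=(n_0-1)\zeta$ and $h_r=0$ for $r\ge1$. Under Assumption~\ref{as},
\[
\rho_r\le\gamma\Big(\sqrt{2k}\,\sigma+\sum_{\tau\in I_r}|m^\tau|+kL(\rho_r+\rho_{r-1})+h_r\Big).
\]
\end{lemma}

\begin{proof}
Fix $s,t$ attaining $\rho_r$. By \eqref{eq:x},
\[
x^t-\hat x^s=(\hat x^t-\hat x^s)+Px^t=-\gamma\sum_{\tau\in I_r}\big(a_\tau\hat g^\tau+b_\tau(Pg^\tau-\Delta^r)\big)
\]
with deterministic $a_\tau\in\{0,\pm1\}$ and $b_\tau\in\{0,1\}$, where $b:=\sum_\tau b_\tau\le n_r-1$. (If $t=(r+1)k$, then $Px^t=0$ and all $b_\tau$ are zero.) Insert \eqref{eq:delta} and $g^\tau=G(x^\tau)+\varepsilon^\tau$. The sum becomes
\begin{equation}\label{eq:split}
\Big[\sum_{\tau\in I_r}(a_\tau\hat\varepsilon^\tau+b_\tau P\varepsilon^\tau)-\frac bk\sum_{u\in I_{r-1}}P\varepsilon^u\Big]
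+\sum_{\tau\in I_r}a_\tau m^\tau+\sum_{\tau\in I_r}b_\tau w^\tau,
\end{equation}
where $w^\tau=PG(x^\tau)-\frac1k\sum_{u\in I_{r-1}}PG(x^u)$.

The bracket is a sum of at most $2k$ martingale differences, one per iteration. They are orthogonal, and each has norm at most $\sigma$ by \eqref{eq:proj} and \eqref{eq:basic}. So the bracket has norm at most $\sqrt{2k}\,\sigma$.

If $r\ge1$, then $w^\tau$ is the mean of $P(G(x^\tau)-G(x^u))$ over $u\in I_{r-1}$. Passing through the shared model $\hat x^{rk}$ gives
\[
|w^\tau|\le L\max_{u\in I_{r-1}}\big(|x^\tau-\hat x^{rk}|+|x^u-\hat x^{rk}|\big)\le L(\rho_r+\rho_{r-1}).
\]
If $r=0$ and $b>0$, then $n_0\ge2$. With $j$ attaining $\zeta$,
\[
|w^\tau|=|PG(x^\tau)|\le\frac1j\sum_{u=0}^{j-1}|G(x^\tau)-G(\hat x^u)|+\zeta\le L\rho_0+\zeta.
\]
Since $b\le n_r-1$, the last sum in \eqref{eq:split} always has norm at most $kL(\rho_r+\rho_{r-1})+h_r$. The triangle inequality in \eqref{eq:split} gives the lemma.
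\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
Let $W=\sum_r n_r\rho_r^2$ and $M=\sum_{t<T}|m^t|^2$. Smoothness of $f$, together with \eqref{eq:basic} and \eqref{eq:x}, gives
\[
\E f(\hat x^{t+1})\le\E f(\hat x^t)-\gamma\,\E\langle\nabla f(\hat x^t),m^t\rangle+\frac{\gamma^2L}2\Big(|m^t|^2+\frac{\sigma^2}N\Big).
\]
For $t\in I_r$ we have $|\nabla f(\hat x^t)-m^t|\le|G(\hat x^t)-G(x^t)|\le L\rho_r$. Expanding the square,
\[
2\,\E\langle\nabla f(\hat x^t),m^t\rangle\ge|\nabla f(\hat x^t)|^2+|m^t|^2-L^2\rho_r^2.
\]
Summing over $t<T$ and using $\gamma L\le\frac12$, we get
\begin{equation}\label{eq:descent}
\sum_{t<T}\E\|\nabla f(\hat x^t)\|^2+\frac M2\le\frac{2(f(\hat x^0)-f^*)}\gamma+\frac{\gamma L\sigma^2T}N+L^2W.
\end{equation}

Now square Lemma~\ref{lem}, using the Cauchy--Schwarz inequality in the form
\[
(p_1+p_2+p_3+p_4)^2\le6(p_1^2+p_2^2+p_3^2)+2p_4^2.
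\]
Multiply by $n_r$ and sum over $r$. The $n_r$ are nonincreasing, so $\sum_r n_r(\rho_r+\rho_{r-1})^2\le4W$, and
\[
W\le\gamma^2\big(12k\sigma^2T+6k^2M+24k^2L^2W+2n_0h_0^2\big).
\]
As $k^2\gamma^2L^2\le\frac1{72}$, the coefficient of $W$ on the right is at most $\frac13$. Therefore
\begin{equation}\label{eq:W}
L^2W\le18k\gamma^2\sigma^2L^2T+\frac M8+3\gamma^2L^2n_0h_0^2.
\end{equation}
Finally, $n(n-1)^2\le3\sum_{j=1}^{n-1}j^2$ for $n\ge1$, so the definition of $\zeta$ yields
\[
n_0h_0^2\le3\sum_{j=1}^{n_0-1}(j\zeta)^2\le3\sum_{j=1}^{n_0-1}\Big|\sum_{u=0}^{j-1}PG(\hat x^u)\Big|^2\le3\,\E C.
\]
Taking $j=1$ in that definition gives $\zeta\le\zeta_0$, so also $n_0h_0^2\le k^3\zeta_0^2$. Insert \eqref{eq:W} into \eqref{eq:descent}, absorb $M/8$ into $M/2$, and divide by $T$. Both forms of the theorem follow.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
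The hypotheses give $k\gamma L\le1/(\sqrt{72}\,N)$, so Theorem~\ref{thm} applies. Its first two terms equal $2\sigma(f(\hat x^0)-f^*)/\sqrt{NT}$ and $\sigma L/\sqrt{NT}$. The third satisfies
\[
18k\gamma^2\sigma^2L^2\le\frac{18}{\sqrt{72}}\cdot\frac{\gamma L\sigma^2}N\le\frac{3\sigma L}{\sqrt{NT}}.
\]
The two forms of the last term are $9NL^2\,\E C/(\sigma^2T^2)$ and $3\gamma^2L^2k^3\zeta_0^2/T\le k\zeta_0^2/(24T)$.
\end{proof}

\end{document}
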